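\documentclass{article}
\usepackage{fullpage,url}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\mini}{minimize}

\title{Nuclear norm regularization in nearly linear time\\ for sparsely observed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that solves the nuclear norm relaxation of matrix
completion to within a factor $1+\eps$ in time
$\tilde O(\alpha|\Omega|/\eps^4)$. Here $\Omega$ is the set of observed
entries, and $\alpha$, its degeneracy, is at most the largest number of
observations in a row. Nothing is assumed about the pattern, the data, the
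penalty level or the rank of the solution. The bound holds for every
nonnegative convex entrywise loss, including exact interpolation. The whole
regularization path costs one more factor $1/\eps$. In contrast, Soft-Impute
can take quadratic time when $\alpha$ and $\eps$ are constants.
\end{abstract}

\section{Introduction}
A ratings matrix $X_{m\times n}$ may have hundreds of thousands of rows and
columns, while a typical row has only a few hundred known entries. Let
$\Omega$ be the set of known positions, and let $P_\Omega$ set all other
entries to zero. The standard convex way to fill in such a matrix is
\begin{equation}\label{con}
\mini_Z\ \|Z\|_*\quad\text{subject to}\quad\|P_\Omega(Z-X)\|_F^2\le\delta,
\end{equation}
where $\|Z\|_*$ is the nuclear norm. The case $\delta=0$ is the program of
Cand\`es and Recht \cite{CR}. The penalized form is
\begin{equation}\label{pen}
\mini_Z\ f_\lambda(Z)=\half\|P_\Omega(Z-X)\|_F^2+\lambda\|Z\|_* .
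\end{equation}
These problems have $mn$ unknowns, but their input has size $|\Omega|\ll mn$.
Can they be solved in time close to the size of the input?

Mazumder, Hastie and Tibshirani \cite{MHT09} designed \textbf{Soft-Impute} to
follow the solution path of \eqref{pen} at this scale. It iterates
$Z\leftarrow\mathbf S_\lambda(Z+P_\Omega(X-Z))$, where $\mathbf S_\lambda$
soft-thresholds the singular values. They observed that the matrix being
thresholded is sparse plus low rank, so that one iteration is cheap as long as
the rank stays small. This leaves open the rank of the iterates and the number
of iterations.

The available bounds on the number of iterations grow with the dimension.
Section~\ref{sec:worst} contains an $n\times n$ problem with $16n$
observations in which the optimal value, and the Frobenius and nuclear norms of
the solution $Z^*$, are all of order $n$. After $t$ iterations the error bound
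is $O(\|Z^*\|_F^2/t)$ for Soft-Impute \cite{MHT10} and $O(\|Z^*\|_*^2/t)$ for
the Frank--Wolfe method \cite{JS}. Both call for order $n$ iterations at a fixed
relative accuracy, and hence for time of order $n^2$. Acceleration \cite{JY,TY}
lowers the count to order $\sqrt n$, with an SVD of uncontrolled rank in each
iteration. Interior point methods take nearly linear time on patterns of small
treewidth \cite{GS}, which excludes random patterns. There are also nearly
linear time algorithms that recover an incoherent low-rank matrix from random
samples \cite{JN,KLLST}. These rely on the statistical model, and do not solve
\eqref{con} or \eqref{pen} for arbitrary data.

In this paper we remove the polynomial dependence on the dimension from the
iteration count. We treat the more general criterion
\begin{equation}\label{gen}
\mini_Z\ F(Z)=\sum_{e\in\Omega}\phi_e(Z_e)+\|Z\|_*,
\end{equation}
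where each $\phi_e:\mathbb R\to[0,\infty]$ is closed, proper and convex. The
choice $\phi_e(z)=(z-X_e)^2/2\lambda$ gives \eqref{pen}, and the convex
indicator of $\{X_e\}$ gives \eqref{con} with $\delta=0$. The hinge loss gives
maximum-margin matrix factorization \cite{SRJ}, and the absolute loss gives
robust PCA with missing entries \cite{CLMW}.

The \emph{degeneracy} $\alpha$ of $\Omega$ is the largest integer such that
some submatrix has at least $\alpha$ observed entries in each of its rows and
columns. Theorem~\ref{thm:main} finds a matrix with $F(Z)\le(1+\eps)\min F$ in
time
\begin{equation}\label{time}
\tilde O(\alpha\,|\Omega|/\eps^4),
\end{equation}
where $\tilde O$ hides logarithms of $m+n$, $1/\eps$ and the inverse failure
probability. The bound does not depend on the data or the losses, even
logarithmically. For uniform sampling with $m\ge n$ and $|\Omega|=\tilde O(mr)$,
the regime considered in \cite{MHT09}, we have $\alpha=\tilde O(r)$. At fixed
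accuracy the whole path then costs as much as evaluating a rank-$r$ model on the
training set a polylogarithmic number of times. To our knowledge no nearly
linear worst-case bound for \eqref{con} or \eqref{pen} has appeared before.

The difficulty is that a low-rank step can concentrate on a few observed
entries, which forces the usual methods to take short steps. We give each row
and column a budget, and allow only steps whose factors respect these budgets.
Such steps can be long. The right budgets depend on the unknown solution and may
differ by orders of magnitude, so we learn them as we go. We show that each
increase in a budget is paid for by progress in the objective. The output has
the same structure as the matrices in \cite{MHT09}:
\begin{equation}\label{decomp}
Z=Z_{SP}\ \ (\text{supported on }\Omega)\quad+\quad
Z_{LR}\ \ (\text{rank }\tilde O(\alpha/\eps^2)).
\end{equation}
The sparse part absorbs the remaining error at a small cost in nuclear norm.
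This is how hard constraints are met exactly.

Several ingredients come from earlier work. Hazan, Kale and Shalev-Shwartz
\cite{HKS} used a known bound on the factors to improve online learning with the
nuclear norm. Jaggi \cite{Jag} ran Frank--Wolfe over matrices with a fixed bound
on the factors, solving a semidefinite program with diagonal constraints at each
step. Arora and Kale \cite{AK}, and Lee and Padmanabhan \cite{LP}, solve such
programs in nearly linear time, and we use their device of Gaussian sketching.
The error in \cite{LP} is proportional to the entrywise $\ell_1$ norm of the
cost matrix, which would cost us further powers of $\alpha$. We therefore give a
different subroutine, which computes a diagonal scaling of the kind studied by
Tropp \cite{Tro}. The outer loop combines dual averaging \cite{Nes} with
unnormalized multiplicative updates \cite{KW}.

\section{Algorithm and Convergence analysis}
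\subsection{Notation}
A \emph{line} is a row or a column. We number the lines $1,\ldots,N$, where
$N=m+n$, and write $e=ij$ for the entry in row $i$ and column $j$. Lines with no
observation can be deleted, so we assume $N\le2|\Omega|$. We write $\|\cdot\|_2$
for the spectral norm and $|\cdot|$ for the Euclidean norm.

Delete the lines one at a time, always choosing one with the fewest remaining
observations. The largest count met at a deletion is $\alpha$, and the process
takes time $O(|\Omega|)$ \cite{MB}. Of the two lines through $e\in\Omega$, the
first to be deleted is its \emph{tail} and the other is its \emph{head} $h(e)$.
Each line is the tail of at most $\alpha$ entries. For $Y$ supported on $\Omega$
put
\[
\rho_i(Y)=\Big(\sum_{e:\,h(e)=i}Y_e^2\Big)^{1/2},\qquad
\tilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\]
The largest eigenvalue of $\tilde Y$ is $\|\tilde Y\|_2=\|Y\|_2$. If $V$ has rows
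$v_1,\ldots,v_N$, let $Z(V)$ be the $m\times n$ matrix with entries
$\ip{v_i}{v_j}$. Then
\begin{equation}\label{fact}
\|Z(V)\|_*\le\half\|V\|_F^2,\qquad \tr(V^\top\tilde YV)=2\ip{Y}{Z(V)} .
\end{equation}

Let $F^*=\min F$, which is attained because $F$ is closed and coercive. Let
$\tau=\max_e\min_z\{\phi_e(z)+|z|\}$. Since $|Z_e|\le\|Z\|_*$ for every $Z$, and
$\|Z\|_*\le\sum_{e\in\Omega}|Z_e|$ for $Z$ supported on $\Omega$,
\begin{equation}\label{tau}
\tau\le F^*\le N^2\tau .
\end{equation}
If $\tau=0$ then $Z=0$ is optimal, so we assume $\tau>0$.

We count operations on real numbers. A Gaussian draw counts as one operation,
and so does each of the scalar minimizations in the definition of $\tau$ and in
\eqref{prox} below. These have closed forms for all the losses mentioned above.

\subsection{Norms on a sparse pattern}
The pattern enters the analysis only through the following lemma. Part (a) is a
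weighted form of an inequality of Chiba and Nishizeki \cite{CN}, and part (b) is
a weighted form of a spectral bound of Hayes \cite{Hay}.

\begin{lem}\label{lem:sparse}
Let $Y$ be supported on $\Omega$, and let $k_1,\ldots,k_N>0$. Then
\begin{enumerate}
\item[(a)] $\sum_{ij\in\Omega}\min(k_i,k_j)\le\alpha\sum_ik_i$;
\item[(b)] $\|Y\|_2\le2\sqrt\alpha\,\max_i\rho_i(Y)$;
\item[(c)] $\|Y\|_*\le\half\sum_{ij\in\Omega}Y_{ij}^2/(k_i+k_j)+\half\sum_ik_i$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), bound each minimum by the value at the tail.

For (b), let $Y_1$ hold the entries whose tail is a row. Each row of $Y_1$ has
at most $\alpha$ nonzero entries, so Cauchy--Schwarz gives
$|Y_1y|^2\le\alpha\sum_j\rho_j(Y)^2y_j^2$. The same argument applies to
$(Y-Y_1)^\top$.

For (c), let $\|W\|_2\le1$. Every line of $W$ has norm at most one, so
$\sum_{ij}(k_i+k_j)W_{ij}^2\le\sum_ik_i$. Now sum the inequalities
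$W_{ij}Y_{ij}\le\half Y_{ij}^2/(k_i+k_j)+\half(k_i+k_j)W_{ij}^2$ over $\Omega$,
and maximize over $W$.
\end{proof}

The next lemma provides a separable surrogate for a rescaled Schatten norm.

\begin{lem}\label{lem:trace}
Let $A$ be symmetric, $E$ diagonal and positive definite, and $q\ge2$ an even
integer. Then $\tr(E^{-1/2}AE^{-1/2})^q\le\sum_iE_{ii}^{-q}(A^q)_{ii}$.
\end{lem}
\begin{proof}
Put $P=E^{-1/2}$ and $M=(A^2)^{1/2}$, so that $-PMP\preceq PAP\preceq PMP$. If
$y$ is a unit eigenvector of $PAP$ with eigenvalue $\theta$, Jensen's inequality
gives $\theta^q\le(y^\top PMPy)^q\le y^\top(PMP)^qy$. Summing over an
orthonormal eigenbasis, $\tr(PAP)^q\le\tr(PMP)^q$. The Lieb--Thirring inequality
\cite{LT} states that $\tr(PMP)^q\le\tr(P^qM^qP^q)$ for $P,M\succeq0$ and
$q\ge1$. Finally, $M^q=A^q$.
\end{proof}

\subsection{Algorithm}
There are two parameters: an accuracy $\gamma\le10^{-4}$, with $1/\gamma$ an
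integer, and a sketch size $s$. They are chosen in the proof of
Theorem~\ref{thm:main}. Set
\[
T=\alpha/\gamma^2,\qquad c=\alpha/\gamma=\gamma T,\qquad B=6000\,c .
\]
Let $d_0$ be the least power of two with $d_0\ge4\sqrt\alpha$. Let $q$ be the
least even integer with $q\ge32/\gamma$ and $(1+\gamma)^q\ge qNd_0$. Thus
$q=O(\gamma^{-1}\log(N/\gamma))$.

Algorithm~\ref{alg:scale} takes the place of the thresholded SVD. It receives a
scaled residual $Y$ and budgets $k_i$. It returns a low-rank step that respects
the budgets, together with numbers $d_i\ge1$. A large $d_i$ signals that line
$i$ needs a larger budget.

\begin{algorithm}[ht]
\caption{\textbf{Scale}$(Y,k)$}\label{alg:scale}
\begin{enumerate}
\item Set $\kappa=\sum_ik_i$, and $d_i=d_0$ for all $i$.
\item Repeat the following pass.
\begin{enumerate}
\item Let $D=\mathrm{diag}(d)$ and $A=D^{-1/2}\tilde YD^{-1/2}$. Draw a new
$N\times s$ matrix $G$ with independent Gaussian entries of mean $0$ and
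variance $1/s$. Compute $W=\sqrt{\kappa/N}\,(I+A)A^{q/2}G$.
\item Let $\hat a_i$ be the squared norm of row $i$ of $W$, and let
$b_i=k_id_i$. Put
\begin{gather*}
I_+=\{i:\hat a_i>16b_i\},\qquad I_-=\{i:d_i>1,\ \hat a_i<b_i/8\},\\
\nu=\sum_{I_+}\hat a_i+\sum_{I_-}b_i,\qquad x=\sum_ik_i(d_i-1).
\end{gather*}
\item If $\nu\le(x+\gamma\kappa)/256$, let $W_0$ be $W$ with the rows in $I_+$
set to zero, and return $d$ and $V=D^{-1/2}W_0$.
\item Otherwise multiply $d_i$ by $2^{1/q}$ for $i\in I_+$, and by $2^{-1/q}$
for $i\in I_-$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} adds up these steps in a matrix $S$. It stores the
factors of $S$ and the entries of $S$ on $\Omega$. Besides the budgets it keeps
damping terms $u_i$, which hold $\|Y\|_2$ in check. In round $t$ it uses, for
$e=ij\in\Omega$,
\begin{equation}\label{prox}
\omega_e=c\,(k_i+k_j+u_{h(e)}),\qquad
z_e=\argmin_z\Big\{t\phi_e(z)+\frac{(tz-S_e)^2}{2\omega_e}\Big\},\qquad
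Y_e=\frac{tz_e-S_e}{\omega_e},
\end{equation}
with $Y=0$ off $\Omega$. For problem \eqref{pen} this reads
$Y_e=(tX_e-S_e)/(t\lambda+\omega_e)$.

\begin{algorithm}[ht]
\caption{\textbf{Scaled-Impute}}\label{alg:main}
\begin{enumerate}
\item Set $S=0$, and $k_i=u_i=\tau/N$ for all $i$.
\item For $t=1,\ldots,T$:
\begin{enumerate}
\item Compute $Y$ from \eqref{prox}. While some line has $\rho_i(Y)>2$, double
$u_i$ and recompute the entries with head $i$. Call the result $Y_t$.
\item Let $(d,V_t)=\textbf{Scale}(Y_t,k)$.
\item Update $S\leftarrow S+Z(V_t)$, and
$k_i\leftarrow k_i\,\big(1+\min\{d_i-1,B\}/B\big)$ for all $i$.
\end{enumerate}
\item Compute $z$ from \eqref{prox} with $t=T$ and the final $S,k,u$. Output
$\hat Z=S/T+P_\Omega(z-S/T)$.
\end{enumerate}
\end{algorithm}

By Lemma~\ref{lem:sparse}(b), every matrix passed to \textbf{Scale} satisfies
\begin{equation}\label{width}
\|Y_t\|_2\le4\sqrt\alpha\le d_0 .
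\end{equation}

\subsection{Convergence analysis}
We first analyze the subroutine. We then bound $F(\hat Z)$ by an average of dual
values, and show that the average of the $Y_t$ is nearly dual feasible.

\begin{lem}\label{lem:scale}
Let $\|Y\|_2\le d_0$. There is $K=O(q\log(N/\gamma))$ such that, with
probability at least $1-2(N+1)Ke^{-s/32}$, Algorithm~\ref{alg:scale} stops
within $K$ passes and its output satisfies
\begin{enumerate}
\item[(a)] $d_i\ge1$ for all $i$, and $\tilde Y\preceq(1+\gamma)D$;
\item[(b)] $|v_i|^2\le16k_i$ for all $i$;
\item[(c)] $\ip{Y}{Z(V)}-\half\|V\|_F^2\ge\frac1{32}\sum_ik_i(d_i-1)-50\gamma\kappa$.
\end{enumerate}
\end{lem}
\begin{proof}
Each $d_i$ is an integer power of $2^{1/q}$ and is lowered only when it exceeds
one, so $d_i\ge1$ throughout. Define
\[
a_i=\frac\kappa N(A^q)_{ii}\ge0,\qquad g=qx+\sum_ia_i\ge0 .
\]
At the start $\|A\|_2\le1$, so $g\le q\kappa d_0$. As long as $g$ has not
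increased, $\|A\|_2^q\le Ng/\kappa\le qNd_0$, and therefore
\begin{equation}\label{Anorm}
\|A\|_2\le1+\gamma,\qquad 0\preceq H:=(1+\gamma)I-A\preceq3I .
\end{equation}

\emph{The sketch.} For a fixed $M\succeq0$, the chi-squared tail bounds of
\cite[Lemma 1]{LM} give $\half\tr M\le\tr(G^\top MG)\le\frac32\tr M$ with
probability at least $1-2e^{-s/32}$. Call a pass \emph{good} if
$\hat a_1,\ldots,\hat a_N$ and $\tr(W^\top HW)$ all lie between $\half$ and
$\frac32$ times their expectations over $G$. Given the past and \eqref{Anorm}, a
pass fails to be good with probability at most $2(N+1)e^{-s/32}$.

The odd powers of $A$ have zero diagonal, because of its block form. Hence
$\mathbb E\hat a_i=\frac\kappa N(A^q+A^{q+2})_{ii}$, which lies between $a_i$
and $(1+\|A\|_2^2)a_i$. Also $\sum_ib_i=\kappa+x$. In a good pass, therefore,
\begin{equation}\label{good}
a_i/2\le\hat a_i\le4a_i,\qquad\sum_i\hat a_i\le\nu+16(\kappa+x).
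\end{equation}

\emph{A good pass that does not stop.} We have $q(2^{1/q}-1)\le1$ and
$q(1-2^{-1/q})\ge\half$. By Lemma~\ref{lem:trace} and \eqref{good}, the change
in $g$ is at most
\[
\sum_{I_+}\Big(b_i-\frac{a_i}2\Big)+\sum_{I_-}\Big(a_i-\frac{b_i}2\Big)
\le-\sum_{I_+}\frac{\hat a_i}{16}-\sum_{I_-}\frac{b_i}4\le-\frac\nu{16}.
\]
In particular \eqref{Anorm} continues to hold. Since $q\ge32/\gamma$ and
$x+\gamma\kappa<256\nu$,
\[
g\le qx+2\nu+32(\kappa+x)\le2\nu+2q(x+\gamma\kappa)\le514\,q\nu .
\]
So the pass multiplies $g$ by at most $1-1/(8224q)$. On the other hand $g$ stays
nonnegative, so before the pass $g\ge\nu/16\ge\gamma\kappa/4096$. As $g$ starts
at or below $q\kappa d_0$, a run of good passes must stop within
$K=O(q\log(qd_0/\gamma))=O(q\log(N/\gamma))$ passes. A union bound over the
first pass that is not good gives the stated probability.

\emph{The last pass.} Part (a) follows from \eqref{Anorm}, and (b) from the
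definition of $I_+$. For (c) we use that $\theta^q(1-\theta^2)\le2/q$ for all
real $\theta$. Dropping the odd powers of $A$,
\[
\mathbb E\tr(W^\top HW)=\frac\kappa N\tr\big(A^q(I-A^2)\big)
+\gamma\sum_i\mathbb E\hat a_i\le\frac{2\kappa}q+2\gamma\sum_i\hat a_i .
\]
Since $0\preceq H\preceq3I$ and $\|W-W_0\|_F^2\le\nu$,
\[
\tr(W_0^\top HW_0)\le2\tr(W^\top HW)+6\nu
\le\frac{6\kappa}q+6\gamma\sum_i\hat a_i+6\nu .
\]
By \eqref{fact},
\[
2\ip Y{Z(V)}-\|V\|_F^2=\tr(W_0^\top AW_0)-\sum_{i\notin I_+}\frac{\hat a_i}{d_i}
\ge\sum_{i\notin I_+}\hat a_i\Big(1-\frac1{d_i}\Big)-\tr(W_0^\top HW_0).
\]
The terms of the last sum are nonnegative, and for $i\notin I_+\cup I_-$ the
$i$th term is at least $k_i(d_i-1)/8$. Since $\sum_{I_+\cup I_-}b_i\le\nu$, the
sum is at least $(x-\nu)/8$. Using \eqref{good} and then the stopping rule,
\[
2\ip Y{Z(V)}-\|V\|_F^2\ge\frac x8-7\nu-\frac{6\kappa}q-96\gamma(\kappa+x)
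\ge\frac x{16}-100\gamma\kappa .\qedhere
\]
\end{proof}

In the next two lemmas we assume that every call to \textbf{Scale} satisfies
(a)--(c). Let $S_t$, $k^t$, $u^t$ and $\omega^t$ be the values at the end of
round $t$, and let $\kappa_t=\sum_ik_i^t$. Thus
$\tau=\kappa_0\le\kappa_1\le\cdots\le\kappa_T$. Define the dual function
\[
\psi(Y)=\sum_{e\in\Omega}\inf_z\{\phi_e(z)+Y_ez\}.
\]

\begin{lem}\label{lem:primal}
The loop in step 2(a) of Algorithm~\ref{alg:main} always ends, and
\begin{equation}\label{primal}
\max\Big\{F(\hat Z),\ \frac\gamma2\sum_iu_i^T\Big\}
\le\frac1T\sum_{t=1}^T\psi(Y_t)+\gamma\,(188\,\tau-9\kappa_T).
\end{equation}
\end{lem}
\begin{proof}
\emph{The doubling loop.} Fix $\zeta$ with $\phi_e(\zeta)<\infty$. Comparing
$z_e$ with $\zeta$ in \eqref{prox} and using $\phi_e\ge0$ gives
$Y_e^2\le2t\phi_e(\zeta)/\omega_e+(t\zeta-S_e)^2/\omega_e^2$. This tends to zero
as $\omega_e\to\infty$, so the loop ends.

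Let $r_1,r_2$ be the values of $tz_e-S_e$ for two weights $w_1<w_2$. Adding the
two optimality inequalities gives $(1/w_1-1/w_2)(r_1^2-r_2^2)\le0$, so
$|r_1|\le|r_2|$. Doubling $u_i$ at most doubles $\omega_e$, and hence leaves
$|Y_e|$ at least half as large. It changes no entry with a different head.
Consequently
\begin{equation}\label{slack}
u_i^t>u_i^{t-1}\quad\Longrightarrow\quad\rho_i(Y_t)\ge1 .
\end{equation}

\emph{The potential.} Define
\[
Q_t(S,\omega)=\sum_{e\in\Omega}\min_z\Big\{t\phi_e(z)+\frac{(tz-S_e)^2}{2\omega_e}\Big\}\ge0,
\qquad
\Phi_t=Q_t(S_t,\omega^t)+\frac12\sum_{l\le t}\|V_l\|_F^2+\frac c2\sum_iu_i^t ,
\]
with $Q_0(0,\omega)=0$, so that $\Phi_0=c\tau/2$. The inequality
$r^2/2w\ge yr-wy^2/2$ shows that, whenever $\psi(Y)$ is finite,
\begin{equation}\label{dualQ}
Q_t(S,\omega)\ge t\psi(Y)-\ip YS-\frac12\sum_e\omega_eY_e^2 .
\end{equation}
Equality holds for the $Y$ of \eqref{prox}, because $-Y_e$ is then a subgradient
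of $\phi_e$ at $z_e$.

\emph{One round.} Let $\bar\omega$ be the weights that define $Y_t$. They are
built from $k^{t-1}$ and $u^t$. Apply \eqref{dualQ} with $Y=Y_t$ twice: as an
equality for $Q_t(S_{t-1},\bar\omega)$, and as an inequality for
$Q_{t-1}(S_{t-1},\omega^{t-1})$. With \eqref{slack}, this gives
\begin{align}
Q_t(S_{t-1},\bar\omega)-Q_{t-1}(S_{t-1},\omega^{t-1})
&\le\psi(Y_t)-\frac c2\sum_i(u_i^t-u_i^{t-1})\rho_i(Y_t)^2\nonumber\\
&\le\psi(Y_t)-\frac c2\sum_i(u_i^t-u_i^{t-1}).\label{step1}
\end{align}
Next we add $Z(V_t)$ to $S$ and keep each $z_e$ unchanged. Since
$\omega^t\ge\bar\omega$,
\begin{equation}\label{step2}
Q_t(S_t,\omega^t)\le Q_t(S_t,\bar\omega)
\le Q_t(S_{t-1},\bar\omega)-\ip{Y_t}{Z(V_t)}
+\sum_{e\in\Omega}\frac{Z(V_t)_e^2}{2\bar\omega_e}.
\end{equation}
Write $k=k^{t-1}$. By Lemmas \ref{lem:scale}(b) and \ref{lem:sparse}(a), the
last sum is at most
\[
\frac{128}c\sum_{ij\in\Omega}\frac{k_ik_j}{k_i+k_j}
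\le\frac{128\,\alpha\kappa_{t-1}}c=128\gamma\kappa_{t-1}.
\]
The budget update gives $\sum_ik_i(d_i-1)\ge B(\kappa_t-\kappa_{t-1})$.
Combining \eqref{step1}, \eqref{step2} and Lemma~\ref{lem:scale}(c), we get
\[
\Phi_t-\Phi_{t-1}\le\psi(Y_t)-\frac B{32}(\kappa_t-\kappa_{t-1})+178\gamma\kappa_T .
\]
Now sum over $t$, using $B/32=187.5\,c$ and $\gamma T=c$:
\begin{equation}\label{sum}
\Phi_T+\frac c2\kappa_T\le\sum_t\psi(Y_t)+c\,(188\,\tau-9\kappa_T).
\end{equation}

\emph{The output.} Let $R=P_\Omega(Tz-S_T)$, so that $T\hat Z=S_T+R$.
Lemma~\ref{lem:sparse}(c), with the weights $c(k_i^T+u_i^T)$, gives
\[
\|R\|_*\le\sum_e\frac{R_e^2}{2\omega^T_e}+\frac c2\kappa_T+\frac c2\sum_iu_i^T .
\]
On $\Omega$ we have $\hat Z_e=z_e$. By \eqref{fact},
\[
TF(\hat Z)\le T\sum_e\phi_e(z_e)+\|R\|_*+\frac12\sum_t\|V_t\|_F^2
\le\Phi_T+\frac c2\kappa_T .
\]
Also $\frac c2\sum_iu_i^T\le\Phi_T$. Dividing \eqref{sum} by $T$ completes the
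proof.
\end{proof}

\begin{lem}\label{lem:dual}
The average $\bar Y=\frac1T\sum_tY_t$ satisfies
$\|\bar Y\|_2\le1+2\gamma+12000\,\gamma\log_2(N\kappa_T/\tau)$.
\end{lem}
\begin{proof}
Fix a unit vector $y\in\mathbb R^N$ and a round $t$, and let $d$ be the vector
returned in that round. Write $y=y'+y''$, where $y''$ is the restriction of $y$
to $J=\{i:d_i-1>B\}$. By Lemma~\ref{lem:scale}(a),
\[
y'^\top\tilde Y_ty'\le1+\gamma+2\sum_{i\notin J}(d_i-1)y_i^2 .
\]
By \eqref{width}, the rest of the quadratic form is
\[
y''^\top\tilde Y_t(y+y')\le2\|Y_t\|_2|y''|\le B|y''|^2+16\alpha/B\le B|y''|^2+\gamma .
\]
Since $\theta\le\log_2(1+\theta)$ on $[0,1]$, it follows that
\[
y^\top\tilde Y_ty\le1+2\gamma+2\sum_iy_i^2\min\{d_i-1,B\}
\le1+2\gamma+2B\sum_iy_i^2\log_2\frac{k_i^t}{k_i^{t-1}} .
\]
Average over $t$. The logarithms telescope, $k_i^T/k_i^0\le N\kappa_T/\tau$, and
$2B/T=12000\gamma$. Now maximize over $y$.
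\end{proof}

Large budgets cost only a logarithm of $\kappa_T$ in Lemma~\ref{lem:dual}, while
they earn a multiple of $\kappa_T$ in Lemma~\ref{lem:primal}. This is why no
prior bound on the solution is needed.

\begin{thm}\label{thm:main}
Let $\Omega$ be any pattern, with degeneracy $\alpha$, and let the
$\phi_e:\mathbb R\to[0,\infty]$ be closed, proper and convex. Let
$\eps,\beta\in(0,\half]$ and $L=\log(N/(\eps\beta))$. For suitable $\gamma$ and
$s$, with probability at least $1-\beta$, Algorithm~\ref{alg:main} runs in time
$O(\alpha|\Omega|\,\eps^{-4}L^8)$ and returns $\hat Z$ with
\[
F(\hat Z)\le(1+\eps)\min_ZF(Z).
\]
The matrix $\hat Z$ is given as a matrix supported on $\Omega$ plus a factored
matrix of rank $O(\alpha\,\eps^{-2}L^3)$.
\end{thm}
\begin{proof}
Take $1/\gamma=\lceil C\eps^{-1}\log N\rceil$, where $C$ is a large absolute
constant, and $s=\lceil32\log(2(N+1)KT/\beta)\rceil=O(L)$. With probability at
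least $1-\beta$, the conclusion of Lemma~\ref{lem:scale} holds in all $T$ calls.
We work on this event.

Let $Z^*$ minimize $F$. Using $Z^*_e$ in the definition of $\psi$,
\[
\frac1T\sum_t\psi(Y_t)\le\sum_e\phi_e(Z_e^*)+\ip{\bar Y}{Z^*}
\le\sum_e\phi_e(Z_e^*)+\|\bar Y\|_2\|Z^*\|_* .
\]
Both $\|Z^*\|_*$ and $\tau$ are at most $F^*$. By Lemma~\ref{lem:dual}, the
right side of \eqref{primal} is therefore at most
\[
F^*+\gamma\big\{190F^*+12000F^*\log_2(N\kappa_T/\tau)-9\kappa_T\big\}.
\]
From \eqref{tau} and $\log_2\theta\le\theta$ we have
\[
\log_2(N\kappa_T/\tau)\le\log_2(1500N^3)+\frac{\kappa_T}{1500F^*}.
\]
The terms in $\kappa_T$ then add up to $8\kappa_T-9\kappa_T\le0$. So the right
side of \eqref{primal} is at most $(1+O(\gamma\log N))F^*$, which is at most
$(1+\eps)F^*$ when $C$ is large. This proves the bound on $F(\hat Z)$.

The same estimate gives $\sum_iu_i^T\le4F^*/\gamma\le4N^2\tau/\gamma$. Each
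$u_i$ is thus doubled $O(L)$ times in the whole run, at a total cost of
$O(|\Omega|L)$. Apart from doublings and calls to \textbf{Scale}, a round costs
$O(s|\Omega|)$. A pass of \textbf{Scale} multiplies $s$ vectors by the sparse
matrix $A$ a total of $q/2+1$ times, and so costs $O(qs|\Omega|)$. The running
time is
\[
O(TKqs|\Omega|)=O(\alpha|\Omega|\gamma^{-4}L^4)=O(\alpha|\Omega|\eps^{-4}L^8).
\]
Finally, $S_T$ has rank at most $Ts=O(\alpha\eps^{-2}L^3)$.
\end{proof}

\section{From one solution to the whole path}
In practice $\lambda$ or $\delta$ is chosen by validation, so one wants
solutions for all values. Because Theorem~\ref{thm:main} is uniform in the loss,
the small-$\lambda$ end of the path costs no more than any other part.

\begin{thm}\label{thm:path}
For every $\Omega$ and $X$, in time $\tilde O(\alpha|\Omega|/\eps^5)$ one can
compute a list of $O(\eps^{-1}\log(N/\eps))$ matrices of the form \eqref{decomp}
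such that the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, some $Z$ in the list has
$f_\lambda(Z)\le(1+\eps)\min f_\lambda$.
\item[(b)] For every $\delta\ge0$, some convex combination $Z$ of two matrices
in the list has $\|P_\Omega(Z-X)\|_F^2\le(1+\eps)\delta$, and nuclear norm at
most $1+\eps$ times the optimal value of \eqref{con}.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\xi=\|P_\Omega(X)\|_F$, which we may assume is positive. Put $\eta=\eps/4$
and $\lambda_l=\xi(1+\eta)^{-l}$. Apply Theorem~\ref{thm:main} with accuracy
$\eta$ to \eqref{pen} at $\lambda_0,\lambda_1,\ldots$, stopping after the first
value below $\eta\xi/N$. Call the results $Z_0,Z_1,\ldots$. Apply it once more
to \eqref{con} with $\delta=0$, obtaining an interpolant $Z_\infty$. Divide
$\beta$ equally among these runs, and add the zero matrix to the list.

(a) If $\lambda\ge\xi$, then $\lambda\ge\|P_\Omega(X)\|_2$ and zero is optimal.
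If $\lambda_{l+1}\le\lambda\le\lambda_l$, then
$f_\lambda\le f_{\lambda_l}\le(1+\eta)f_\lambda$, so $Z_l$ is within a factor
$(1+\eta)^2\le1+\eps$ of optimal. Now let $\lambda\le\eta\xi/N$, and let
$\sigma\ge\xi$ be the least nuclear norm of an interpolant. For any $Z$ the
matrix $Z+P_\Omega(X-Z)$ interpolates, so
\[
\lambda\sigma\le\lambda\|Z\|_*+\lambda\sqrt N\,\|P_\Omega(X-Z)\|_F
\le f_\lambda(Z)+\half\lambda^2N\le f_\lambda(Z)+\half\eta\lambda\sigma .
\]
Hence $f_\lambda(Z_\infty)\le(1+\eta)\lambda\sigma\le(1+\eps)\min f_\lambda$.

(b) Put $\pi(Z)=(\half\|P_\Omega(Z-X)\|_F^2,\ \|Z\|_*)$, and let $\Pi$ be the
convex hull of the values of $\pi$ on the list. Let $Z^*$ solve \eqref{con}.
Suppose that $(1+\eps)\pi(Z^*)\notin\Pi+\mathbb R_+^2$. Then a linear functional
with nonnegative coefficients is strictly smaller at this point than on all of
$\Pi$. After a small perturbation and a rescaling it has the form $(1,\lambda)$
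with $\lambda>0$, which contradicts (a). So $(1+\eps)\pi(Z^*)$ dominates a point
of the polygon $\Pi$, and hence a point on one of its edges. Both coordinates of
$\pi$ are convex, and the claim follows.
\end{proof}

\subsection{Computation}
The degeneracy is at most the largest number of observations in a row, and at
most the largest number in a column. Adding $j$ fully observed lines raises it
by at most $j$, so a few very active users or very popular items do little harm.
Under uniform sampling with $m\ge n$, a Chernoff bound gives
$\alpha=O(|\Omega|/m+\log N)$ with high probability. For every pattern
$\alpha\le\sqrt{|\Omega|}$, so \eqref{time} is never more than
$\tilde O(|\Omega|^{3/2}/\eps^4)$. For a dense $n\times n$ pattern and fixed
$\eps$, this is the cost of a polylogarithmic number of classical SVDs.

Predicting a missing entry uses only the low-rank part of $\hat Z$, and takes
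time $\tilde O(\alpha/\eps^2)$. Our guarantee concerns the objective. For
\eqref{pen} it also controls the fitted values, since strong convexity on
$\Omega$ gives $\half\|P_\Omega(\hat Z-Z^*)\|_F^2\le\eps f_\lambda(Z^*)$. We do
not claim that $\hat Z$ is close to a given minimizer off $\Omega$, where
minimizers need not agree with each other. The constants in the algorithm were
chosen to keep the proofs short. They are too large for practical use as they
stand, and we report no experiments.

\section{Worst-case Studies}\label{sec:worst}
We close with three families of problems. The first shows that Soft-Impute does
not achieve \eqref{time}. It quantifies the familiar slowness of unit steps
under sparse sampling. The other two explain the roles of $\alpha$ and $\eps$.

\begin{prop}
For infinitely many $n$ there is an $n\times n$ problem with $16$ observations
in each line and the following property. Run Soft-Impute from zero with any
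sequence of penalties $\lambda_t\ge8$. Then its first $n/32$ iterates all have
$f_8(Z)\ge\frac{13}{12}\min f_8$.
\end{prop}
\begin{proof}
By \cite{MSS}, for infinitely many $n$ there is a $0/1$ matrix $M$ with all line
sums $16$ and second singular value at most $2\sqrt{15}<8$. Let $\Omega$ be its
support, and let $X$ be the all-ones matrix $J$. If $Z=zJ$ with $0\le z\le1$,
then $Z+P_\Omega(X-Z)=zJ+(1-z)M$. This matrix has singular value $zn+16(1-z)$ on
the constant vectors, and its other singular values are at most $8$. So the next
iterate is $z_+J$ with $0\le z_+\le z+8/n$. Thus $z\le\frac14$ for the first
$n/32$ iterates. Finally $f_8(zJ)=8n(1-z+z^2)$, which is at least $6.5n$ for
$z\le\frac14$ and equals $6n$ at $z=\half$.
\end{proof}

On these problems Soft-Impute takes time $\Omega(n^2)$ with any decreasing grid
of warm starts, while Theorem~\ref{thm:path} gives the whole path in time
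$\tilde O(n)$ at any fixed accuracy.

\begin{prop}
Let $O_1,O_2$ be orthogonal $\alpha\times\alpha$ matrices, and let
$0<\eps\le1$. Consider completions
$Z=\left(\begin{smallmatrix}I&O_2\\O_1&W\end{smallmatrix}\right)$ in which only
$W$ is missing, a pattern of degeneracy $\alpha$. If $\|Z\|_*$ is within a
factor $1+\eps$ of the minimum, then
$\|W-O_1O_2\|_*\le4\sqrt\eps\,\|O_1O_2\|_*$.
\end{prop}
\begin{proof}
Multiplying by $\mathrm{diag}(I,O_1^\top)$ on the left and
$\mathrm{diag}(I,O_2^\top)$ on the right, we may assume $O_1=O_2=I$. Choose an
orthogonal $O$ with $\ip O{I-W}=\|I-W\|_*$. Pairing $Z$ with the orthogonal
matrix
\[
\begin{pmatrix}\sin\theta\;O^\top&\cos\theta\;I\\
\cos\theta\;I&-\sin\theta\;O\end{pmatrix}
\]
gives $\|Z\|_*\ge\|I-W\|_*\sin\theta+2\alpha\cos\theta$ for all $\theta$. Hence
$\|Z\|_*^2\ge4\alpha^2+\|I-W\|_*^2$. The choice $W=I$ gives $\|Z\|_*=2\alpha$.
So near-optimality implies $\|I-W\|_*^2\le12\eps\alpha^2$.
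\end{proof}

It follows that the low-rank part in \eqref{decomp} must sometimes have rank
$(1-4\sqrt\eps)\alpha$. Moreover, here $|\Omega|=3\alpha^2$. A method that solved
these problems and predicted the missing entries in time
$O(\alpha^{0.99}|\Omega|)$ would approximately multiply orthogonal matrices in
subcubic time. We have not tried to exploit fast matrix multiplication.

\begin{prop}
Let $Mx=b$, $x\in[-1,1]^p$, be a feasible linear program. Suppose that $M$ has at
most three nonzero entries in each line, and that its rows have unit $\ell_1$
norm. In linear time one can build an $n\times n$ instance of \eqref{con}, with
$\delta=0$, $n=O(p)$ and $\alpha=O(1)$, such that for $0<\eta\le1$ the following
holds. From $2p$ entries of any $(1+\eta^2/n)$-optimal completion one can read
off $x\in[-1,1]^p$ with $\|Mx-b\|_\infty\le5\eta$.
\end{prop}
\begin{proof}
We specify part of a symmetric Gram matrix. There are vectors $y_a,z_a$ for each
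variable $a$, and $y^l,z^l$ for each equation $l$. All have squared norm one.
Vectors belonging to two different variables of the same equation are
orthogonal. For each variable $a$ in equation $l$ we set
\[
\ip{y^l}{y_a}=|M_{la}|^{1/2},\qquad
\ip{z^l}{z_a}=\mathrm{sign}(M_{la})|M_{la}|^{1/2},\qquad
\ip{y^l}{z^l}=b_l .
\]
Each line has $O(1)$ specified entries. Write
$\bar y^l=\sum_a|M_{la}|^{1/2}y_a$ and
$\bar z^l=\sum_a\mathrm{sign}(M_{la})|M_{la}|^{1/2}z_a$.

Given a feasible $x$, place the pairs $y_a,z_a$ in mutually orthogonal planes
with $\ip{y_a}{z_a}=x_a$, and take $y^l=\bar y^l$ and $z^l=\bar z^l$. This is a
positive semidefinite completion, and its nuclear norm is $n$.

Now let $Z$ be a completion with $\|Z\|_*\le n+\eta^2$. Its symmetric part $Z_s$
is also a completion, with trace $n$ and no larger nuclear norm. So $Z_s+\eta^2I$
is positive semidefinite. Writing it as a Gram matrix and expanding, we find
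$|y^l-\bar y^l|^2=|z^l-\bar z^l|^2=2\eta^2$, and all four vectors have squared
norm $1+\eta^2\le2$. Hence
$\ip{\bar y^l}{\bar z^l}=\sum_aM_{la}\ip{y_a}{z_a}$ is within $4\eta$ of $b_l$.
Clipping each $\ip{y_a}{z_a}$ to $[-1,1]$ changes it by at most $\eta^2$, and
gives the required $x_a$.
\end{proof}

A version of Theorem~\ref{thm:main} with a power of $\log(1/\eps)$ in place of
each power of $1/\eps$ would therefore solve these sparse linear programs to
high accuracy in nearly linear time. No such algorithm is known, even for
general sparse linear equations; see \cite{KZ} for reductions in the same
spirit. The best exponent of $1/\eps$ in \eqref{time} remains open.

\end{document}
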